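# Auditing Disagreement: A Local Oracle Inequality for Online Credit Assignment from Trajectory Labels

Claude

*Autonomous unpublished manuscript*

**(Extended Abstract)**

An agent that receives one label per trajectory can assign credit in two ways. A tabular reference estimator is reliable but slow. A structured surrogate is fast, but it may be wrong in places that the agent does not know. Gao, Meng and Blanchet (2026) proposed mixing the two locally and exploring where they disagree. Their experiments show a gain, but in their regret bound the surrogate appears only as an added cost.

The natural target is an oracle inequality, under which the agent pays for tabular learning only where the surrogate is wrong. We prove one for finite episodic MDPs and finite surrogate classes. Our learner overwrites a few entries of a surrogate and then tests the result against fresh data. Detecting errors in $k$ entries costs about $\sqrt k$, whereas estimating them costs $k$. This saving lets the learner adapt to an unknown $k$ without worsening the dependence of its regret on $k$.

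## Abstract

We study $K$ episodes of a finite MDP with horizon $H$, $d$ state-action pairs, coverability $C$, and one additive label per trajectory. The learner has a finite class $\mathcal F$ of surrogates, each predicting the advantage function of every policy. Suppose that some surrogate errs arbitrarily at $k$ pairs and by at most $\alpha$ elsewhere. With known transitions, and without knowing $k$ or $\alpha$, our learner has expected regret
$$\tilde O\Big(\sqrt{HK\min\{C(1+\ln|\mathcal F|+k+K\alpha^2),\;Hd\}}\Big).$$
Unknown transitions add $\tilde O(H^2d^{7/2})$. For binary endpoint labels, the bound with this added term also holds when the surrogates are simulators and errors are measured in individual transition rows. Lower bounds at horizon two show that the dependence on $C$, $k$ and $d$ in the leading term is optimal up to logarithms. The learner is not computationally efficient.

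## 1 Introduction

Domain knowledge is often right almost everywhere. A treatment simulator may mishandle a few patient states, and a profit model may misprice a few advertising decisions. A learner that trusts such a model can suffer linear regret. A learner that ignores it pays for the whole state space. Gao, Meng and Blanchet (2026) ask, in effect, whether a learner can use the surrogate where it is right and a reference estimator elsewhere.

In ordinary estimation, thresholding achieves this (Donoho and Johnstone, 1994). Online learning is harder, because a surrogate that wrongly condemns an action also suppresses the data that would expose the mistake. The right amount of exploration seems to depend on the unknown number $k$ of mistakes. Generic model selection over $k$ turns the ideal factor $\sqrt k$ into $k$, or $\sqrt K$ into $K^{2/3}$.

We show that neither loss is necessary, and make three contributions.

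1. For additive labels, we bound regret by the best pair-by-pair tradeoff between a surrogate's squared advantage error and the reference estimator's variance. The bound never exceeds $\tilde O(H\sqrt{dK})$, apart from an additive cost for unknown transitions.
2. For binary endpoint labels, we prove the same bound in terms of a simulator's individual transition errors.
3. At horizon two, we show that the leading term cannot be improved by more than logarithms.

No separation, reachability or design-matrix condition is assumed.

## 2 Related Work

**Trajectory feedback.** Efroni et al. (2021) introduced regret minimization from trajectory sums. Lancewicki and Mansour (2025) obtained the optimal tabular rate for known transitions and adversarial losses. Our probes use their observation that past rewards cancel when two actions are compared at one state. Chen et al. (2025) gave sample bounds in terms of coverability (Xie et al., 2023). Their misspecification term is a sup norm, so one badly modelled pair can make it vacuous.

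**Model selection.** General methods either square the regret coefficient or give a $K^{2/3}$ rate (Agarwal et al., 2017; Pacchiano et al., 2020; Lee et al., 2021). Cost-free selection is impossible for multi-armed bandits (Lattimore, 2015), where $C=d$. It is also impossible for general nested policy classes (Marinov and Zimmert, 2021). We exploit the fact that our larger classes consist of entrywise corrections.

The closest idea is due to Foster et al. (2019). They selected among linear contextual bandit models by testing faster than one can learn (Kong and Valiant, 2018). Their bounds need eigenvalue conditions and do not reach the oracle rate.

**Imperfect simulators.** Jiang (2018) studied PAC learning from a model with few wrong pairs, under additional conditions. Qu et al. (2024) identify the wrong pairs under known separation and reachability. Wu et al. (2026) treat an unknown size of shift by generic model selection. We know of no earlier regret bound that adapts at the minimax rate to an unknown number of arbitrary errors.

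**Tools.** We borrow log-barrier exploration (Foster et al., 2020), the epoch induction of Simchi-Levi and Xu (2022), and median-of-means comparisons (Lugosi and Mendelson, 2020). Our batch lengths follow Levin's investment strategy (see Goldreich, 2014). The lower bounds adapt Auer et al. (2002) and Paninski (2008).

## 3 Problem Formulation

### 3.1 Aggregate labels and endpoint labels

The states are divided into $H$ finite layers, and the first layer is a single state $s_1$. There are $d$ state-action pairs $i=(s,a)$ in total. A pair $i$ in layer $h<H$ leads to a state in layer $h+1$ with law $P_i$.

After each episode, the learner sees its trajectory and a label $Y\in[0,1]$. The law of $Y$ depends only on the trajectory, and its mean is $\sum_h r(s_h,a_h)$. The reward $r$ is unknown, and all action values $Q^\pi$ lie in $[0,1]$.

Let $\Pi$ be the set of deterministic Markov policies. For $\pi\in\Pi$, write $J(\pi)$ for its value, $\Delta(\pi)=J^*-J(\pi)$ for its gap, and $\nu_i^\pi$ for its probability of visiting $i$. Its advantage is $A_i^\pi=Q^\pi(s,a)-V^\pi(s)$. The regret is
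$$\mathrm{Reg}(K)=KJ^*-\mathbb E\sum_{t=1}^K Y_t.$$

An *endpoint label* is a binary label whose law depends only on the last pair. In this case we regard $Y$ as a final state $s_{H+1}$, so that $P$ also describes the labels.

The *coverability* is
$$C=\sum_i c_i,\qquad c_i=\max_\pi\nu_i^\pi .$$
It satisfies $H\le C\le d$ and can be far smaller than $d$. For example, suppose that a state consists of a controlled part with $S_0$ values and covariates whose law does not depend on the policy. With $A$ actions, $C\le HS_0A$, however many values the covariates take.

### 3.2 Surrogates and their local bias

The learner is given a finite class $\mathcal F$ of one of two kinds.

**Credit surrogates.** Each $f$ maps a policy $\pi$ to a table $f^\pi\in[-1,1]^d$. Its local bias is
$$b_i(f)=\max_\pi|f_i^\pi-A_i^\pi|.$$
A simulator or a critic defines such a map. So does a reward model when $P$ is known.

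**Simulators for endpoint labels.** Each $f$ is a kernel $P^f$. Its local bias is $b_i(f)=\mathrm{TV}(P_i^f,P_i)$.

### 3.3 The oracle benchmark

An oracle chooses a surrogate $f$ and a set $B$ of pairs to be learned from scratch. Its cost is
$$\Lambda=1+\ln|\mathcal F|+\min_{f,B}\Big\{|B|+\frac KH\max_\pi\sum_{i\notin B}\nu_i^\pi b_i(f)^2\Big\}.\tag{1}$$
Choosing $B$ pair by pair gives
$$\Lambda\le1+\ln|\mathcal F|+\min_f\sum_i n_i\min\{b_i(f)^2,\,1/n_i\},\qquad n_i=Kc_i/H .$$
Each pair is thus charged the smaller of the surrogate's squared bias and the variance of a mean of $n_i$ samples.

## 4 Method

Let $\iota=\lceil c_0\ln(2dK)\rceil$, where $c_0$ is a large absolute constant. The learner works in rounds. A round has a *level* $\rho$, which is a guess for $C\Lambda$, and a *size* $n\ge\rho$. It starts from a policy $\hat\pi$ and estimated gaps $\hat\Delta\ge0$ with $\hat\Delta(\hat\pi)=0$. Put
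$$W=\sqrt{\rho/n},\qquad u(\pi)=\hat\Delta(\pi)+W.$$
For a nonnegative vector $q$, write $\langle v,v'\rangle_q=\sum_iq_iv_iv_i'$ and $\|v\|_q^2=\langle v,v\rangle_q$. Appendix A assembles the following steps.

### 4.1 Probes

Let $\pi[h]$ follow $\pi$ in layers $1,\dots,h$ and $\hat\pi$ afterwards. A *probe* of $(\pi,h)$ draws a fair sign $\sigma$. It plays $\pi[h]$ if $\sigma=1$ and $\pi[h-1]$ otherwise. It returns $I=(s_h,\pi(s_h))$ and $\xi=\sigma(2Y-1)$.

Set $G=A^{\hat\pi}$ and $G^f=f^{\hat\pi}$. Rewards before layer $h$ cancel in expectation, so for $i$ in layer $h$,
$$\Pr(I=i)=\nu_i^\pi,\qquad\mathbb E[\xi\mid I=i]=G_i,\qquad|\xi|\le1,\qquad|G_i^f-G_i|\le b_i(f).\tag{2}$$

### 4.2 A coarse transition model

Let $D_H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$, and let $\mathbb P^\pi$ be the trajectory law of $\pi$ under $P$. If $P$ is known, set $\tilde P=P$ and $\zeta=0$.

Otherwise set $\zeta=10^{-8}/(Hd)$ and run the following *Map* step. Let $N_i$ and $\tilde P$ be the visit counts and the empirical kernel of this step, with unvisited rows arbitrary. Let $\mathcal P$ contain the kernels $P'$ with
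$$D_H^2(P_i',\tilde P_i)\le d\iota/\max(1,N_i)\quad\text{for all }i.$$
While some $\pi\in\Pi$ and $P'\in\mathcal P$ satisfy $D_H^2(\mathbb P'^\pi,\tilde{\mathbb P}^\pi)>\zeta u(\pi)$, play that $\pi$ and update.

Let $\tilde\nu^\pi$ be the visit probabilities under $\tilde P$. Define
$$x_i^\pi=\tilde\nu_i^\pi\,\mathbf 1\{\tilde\nu_i^\pi\ge16\zeta u(\pi)\},\qquad \hat c_i=\max_\pi x_i^\pi,\qquad\hat C=\max\Big\{1,\sum_i\hat c_i\Big\},$$
$$w_i=\hat c_i/\hat C+1/d,\qquad\lambda=\rho/\hat C,\qquad\tau=\sqrt{\lambda/n}.$$

### 4.3 The exploration design

Let $\mathcal M=\{1,2,4,\dots,\bar m\}$, where $\bar m$ is the least power of two that is at least $d$. For $m\in\mathcal M$, an *$m$-audit* is a pair $(\pi,T)$ in which $T\subseteq\{i:x_i^\pi>0\}$ has at most $m$ elements in each layer. Let $p_m$ be a distribution over $m$-audits that maximizes
$$-\mathbb E_p\hat\Delta(\pi)+\frac W2\sum_{i:\hat c_i>0}w_i\ln\mathbb E_p\big[x_i^\pi\mathbf 1\{i\in T\}\big].\tag{3}$$
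Put $q_i^m=\mathbb E_{p_m}[x_i^\pi\mathbf 1\{i\in T\}]$ and $q=\sum_mq^m$.

A *sweep* runs one probe for each $m\in\mathcal M$ and each layer $h$. It draws a fresh $(\pi,T)\sim p_m$, probes $(\pi,h)$, and records $(I,\xi)$ if $I\in T$.

### 4.4 Local mixing

A *candidate* $\Gamma$ is a table $G^f$ in which at most $\lambda$ entries have been overwritten by multiples of $1/n$ in $[-1,1]$. Each candidate has two kinds of *test directions* $v$.

- For each candidate $\Gamma'$, take $v=\Gamma'-\Gamma$.
- For each $f\in\mathcal F$ and $m\in\mathcal M$, put $\gamma=G^f-\Gamma$. Let $\Psi(\pi)$ be the sum $\sum_ix_i^\pi|\gamma_i|$ with its $m$ largest terms removed. Let $\pi^\sharp$ maximize $\Psi(\pi)-u(\pi)/400$. Take $v_i=\operatorname{sign}(\gamma_i)x_i^{\pi^\sharp}/q_i$, with $0/0=0$.

The *Fit* step runs $\lceil8\lambda\iota\rceil$ groups of $\lceil n/\lambda\rceil$ sweeps. Each sweep gives the sum of $v_I(\xi-\Gamma_I)$ over its records. Let $M(\Gamma,v)$ be the median of the group averages of these sums. A candidate *passes* if $|M(\Gamma,v)|\le8\tau\|v\|_q$ for all its test directions. Fit returns any passing candidate, and rejects if there is none.

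### 4.5 Auditing disagreement

The *Audit* step tests the returned table $\Gamma$. A *batch* with parameters $(m,\ell)$ draws one $(\pi,T)\sim p_m$ and one uniform layer $h$, and holds them fixed. Each probe of $(\pi,h)$ gives the vector
$$z=\mathbf 1\{I\in T\}\,\frac{\xi-\Gamma_I}{\sqrt{x_I^\pi}}\,\mathbf e_I ,$$
where $\mathbf e_I$ is a standard basis vector and $z=0$ when $I\notin T$.

Let $U$ be the inner product of two independent averages, each of $\ell$ such vectors. It measures squared disagreement with the reference variance removed. The batch computes $8\iota$ independent copies of $U$. It raises an *alarm* if their median exceeds $96\sqrt m/\ell$.

For every $m\in\mathcal M$ and every power of two $\ell\le nH$, Audit runs $\iota\lceil nH/\ell\rceil$ independent batches. It rejects if some $(m,\ell)$ produces at least $400\iota(1+\lambda/\sqrt m)$ alarms.

## 5 Theory: A Local Oracle Inequality for Regret

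The learner knows $K$, the state-action space and $\mathcal F$. It is not given $C$ or $\Lambda$. The notation $\tilde O$ hides absolute constants and powers of $\ln(2dK)$.

**Theorem 1 (Additive labels).** *For every MDP of Section 3.1 and every finite class of credit surrogates, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\le\tilde O\Big(\sqrt{HK\min\{C\Lambda,\;Hd\}}+H^2d^{7/2}\Big).\tag{4}$$
*If the transitions are known, the second term is absent.*

*Proof.* See Appendix B.2. □

**Theorem 2 (Endpoint labels).** *For endpoint labels, unknown $P$ and any finite class of simulators, Algorithm 1 with the probe of Appendix B.3 satisfies (4). Here $\Lambda$ is defined using $b_i(f)=\mathrm{TV}(P_i^f,P_i)$.*

*Proof.* See Appendix B.3. □

If some surrogate has bias at most $\alpha$ outside $k$ pairs, then $\Lambda\le1+\ln|\mathcal F|+k+K\alpha^2$. This gives the bound in the abstract.

The following informal calculation explains why $k$ need not be known. A learner that believes a single surrogate spends about $\sqrt{C/n}$ per episode on exploration. Its audit detects squared error of about $\sqrt k/n$ spread over any $k$ pairs. Errors that escape detection cost about $\sqrt k\cdot\sqrt{C/n}$ per episode, which is what a learner that knew $k$ would pay.

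**Theorem 3 (Lower bounds).** *The following hold for endpoint labels with $H=2$, even if the first-layer transitions are known.*

*(a) Let $m\ge2$, $k\ge1$, $d>mk$ and $K\ge mk$. There are $m^k$ MDPs with $d$ pairs and $C=m+1$, and one simulator that is wrong at $k$ pairs of each. Every learner has regret at least $\sqrt{mkK}/64$ on one of them.*

*(b) Let $m,k\ge1$. There is an MDP with $C=3m+2$ and $d=2mk+m+2$ that has the following property. Suppose that a learner has regret at most $R$ for every choice of its label probabilities, where $\sqrt{dK}\le R\le K/32$. Then the learner's regret on this MDP is at least $K\sqrt{Cd}/(5120R)$.*

*Proof.* See Appendix B.4. □

Part (a) matches the leading term of Theorem 2, since $\Lambda\le k+1$. It also matches Theorem 1 when $\mathcal F$ is the whole family, since then $\Lambda=1+k\ln m$. Part (b) shows that a tabular guarantee $R=\tilde O(\sqrt{dK})$ forces regret $\tilde\Omega(\sqrt{CK})$, even with a single exact surrogate.

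## 6 Discussion

The results support local mixing guided by disagreement, although our learner differs from that of Gao, Meng and Blanchet. Their disagreement statistic includes the variance of the reference estimator. Ours removes that variance and decides how much of the surrogate to relearn.

There are four main limitations.

- The learner searches over policies and candidates, which can take exponential time.
- The additive term for unknown transitions is large, and we do not claim optimal powers of $H$. In the setting of Lancewicki and Mansour (2025), their tabular leading term is smaller than ours by $\sqrt H$.
- Theorem 1 counts errors in advantages. One wrong reward can bias the advantages of many earlier pairs. Theorem 2 avoids this for endpoint labels, but we have not shown that counting only wrong rewards suffices for general additive labels.
- We do not treat continuing tasks or arbitrary non-additive labels.

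## 7 Conclusion

In finite episodic MDPs, a learner can compete with an oracle that knows where its surrogate is wrong, using one label per trajectory. At fixed horizon, the leading regret term is $\tilde O(\sqrt{K\min\{C\Lambda,d\}})$. An efficient implementation and a smaller cost for unknown transitions remain open.

## A Disagreement-Auditing Algorithm

**Algorithm 1.** Start with $\rho=1$, and stop as soon as $K$ episodes have been played.

1. Set $n=\rho$ and $\hat\Delta\equiv0$. Choose any $\hat\pi$.
2. Begin a round. Compute $\tilde P$, running Map if $P$ is unknown, and compute the designs $p_m$.
3. Obtain a table $\Gamma$ as follows.
   - If $\rho\ge Hd$, run $\iota n$ sweeps. Let $\Gamma_i$ be the average of the values $\xi$ recorded at $i$, or $0$ if there are none. This is the reference estimator, and it is never rejected.
   - If $\rho<Hd$, reject at once if $\lambda<1+\ln|\mathcal F|$. Otherwise run Fit and then Audit. After any rejection, double $\rho$ and return to line 1.
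4. Accept $\Gamma$. Let $\hat\pi$ be optimal at every state for the kernel $\tilde P$ and the reward $\Gamma$. Set
$$\hat\Delta(\pi)=\langle\tilde\nu^{\hat\pi}-\tilde\nu^\pi,\Gamma\rangle .$$
Double $n$ and return to line 2.

## B Theoretical Appendix

### B.1 Definitions

Fix a pair $(f,B)$ attaining the minimum in (1), and write $b=b(f)$. In a round with level $\rho$ and size $n$, put
$$g=G-\Gamma,\qquad e_n=\sqrt{\frac{\rho+\min\{d,C\Lambda\}}n},\qquad\epsilon_n=c_1\iota^3e_n,$$
where $c_1$ is a large absolute constant. Note that $W\le e_n\le\epsilon_n$ and $|\mathcal M|\le\iota$.

Completing the sweeps of a round takes at least $nH$ episodes. We may therefore assume $n\le K/H$ whenever their outcome is used. For the same reason, there are $O(\iota)$ rounds at each of the $O(\iota)$ levels.

We call an event *likely* if it fails with probability at most $(2dK)^{O(1)}e^{-\iota/2}$, conditionally on any history preceding its step in which the earlier likely events hold. For large $c_0$, the total failure probability is at most $1/K$. Failures thus contribute at most $1$ to the regret.

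We use two standard facts.

- If each of $t$ independent variables lies in a fixed interval with probability at least $3/4$, then their median does so with probability at least $1-e^{-t/8}$. This follows from Hoeffding's inequality.
- The empirical law $\hat p$ of $N$ samples from a law $p$ on $j$ points satisfies $\Pr(\mathrm{KL}(\hat p\|p)>t)\le(N+1)^je^{-Nt}$ (Cover and Thomas, 2006, Theorem 11.2.1). Moreover, $\mathrm{TV}^2\le D_H^2\le\mathrm{KL}$.

### B.2 Proof of Theorem 1

Steps 1–4 show that a large enough level is never rejected. Steps 5 and 6 show that an accepted table is accurate even when the level is too small. Step 7 sums the regret.

**Step 1: The transition model.** By the second fact and a union bound over pairs and counts, it is likely that $P\in\mathcal P$ throughout Map. When Map stops, we then have
$$D_H^2(\mathbb P^\pi,\tilde{\mathbb P}^\pi)\le\zeta u(\pi)\quad\text{for all }\pi.\tag{5}$$
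Data processing gives $|\sqrt{\nu_i^\pi}-\sqrt{\tilde\nu_i^\pi}|^2\le\zeta u(\pi)$. Hence
$$x_i^\pi>0\ \Longrightarrow\ \tfrac12x_i^\pi\le\nu_i^\pi\le2x_i^\pi,\qquad\text{and so }\hat C\le2C.\tag{6}$$
Both statements are trivial when $P$ is known.

To bound the cost of Map, replace $P$ by any kernel $P'$ one layer at a time, starting from the last. The triangle inequality and Cauchy–Schwarz give
$$D_H^2(\mathbb P^\pi,\mathbb P'^\pi)\le H\sum_i\nu_i^\pi D_H^2(P_i,P_i').$$
Apply this to $P'\in\mathcal P$ and to $\tilde P$. While $P\in\mathcal P$, every policy played by Map therefore satisfies
$$\zeta u(\pi)\le9Hd\iota\sum_i\frac{\nu_i^\pi}{\max(1,N_i)}.$$
The expected total of the last sum equals that of its realized counterpart, which is at most $d(2+\ln K)$. Summing over the episodes of one Map step in which $P\in\mathcal P$, we obtain
$$\mathbb E\sum_tu(\pi_t)\le\tilde O(H^2d^3).\tag{7}$$

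**Step 2: The design.** The objective (3) is concave and upper semicontinuous. It is finite at the uniform distribution over $m$-audits. So a maximizer exists, and $q_i^m>0$ whenever $\hat c_i>0$.

Differentiate towards the point mass at an $m$-audit $(\pi,T)$. Since $\sum_iw_i\le2$,
$$\mathbb E_{p_m}\hat\Delta+\frac W2\sum_{i\in T}\frac{w_ix_i^\pi}{q_i^m}\le u(\pi).$$
Both terms on the left are nonnegative, and $u(\hat\pi)=W$. Therefore
$$\mathbb E_{p_m}\hat\Delta\le W,\qquad\sum_{i\in T}\frac{w_ix_i^\pi}{q_i^m}\le\frac{2u(\pi)}W.\tag{8}$$
For $m=\bar m$, the set $T$ may be the whole support of $x^\pi$.

Let $\mu_i=\sum_m\mathbb E_{p_m}[\nu_i^\pi\mathbf 1\{i\in T\}]$ be the expected number of records at $i$ in a sweep. By (6), $q_i/2\le\mu_i\le2q_i$.

**Step 3: The fit.** Fix a candidate $\Gamma$ and one of its directions $v$. Neither depends on the data of Fit. The probes in a sweep are independent, so the sweep sum has mean $\langle v,G-\Gamma\rangle_\mu$ and variance at most $4\|v\|_\mu^2\le8\|v\|_q^2$. Chebyshev's inequality and the median bound give
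$$|M(\Gamma,v)-\langle v,G-\Gamma\rangle_\mu|\le6\tau\|v\|_q$$
with probability at least $1-e^{-\lambda\iota}$.

There are at most $|\mathcal F|(1+d(2n+1))^\lambda$ candidates, and $\lambda\ge1+\ln|\mathcal F|$. The number of pairs $(\Gamma,v)$ is therefore at most $e^{\lambda\iota/2}$, and it is likely that all these inequalities hold. Every passing candidate then satisfies
$$|\langle v,g\rangle_\mu|\le14\tau\|v\|_q\quad\text{for all its directions }v.\tag{9}$$

Now suppose that $\lambda\ge\iota\Lambda$. Overwrite $G^f$ on $B$ by the grid values nearest to $G$, and call the resulting candidate $\Gamma^*$. Since $n\le K/H$,
$$\|G-\Gamma^*\|_\mu^2\le\iota\Big(\frac{|B|}{n^2}+\max_\pi\sum_{i\notin B}\nu_i^\pi b_i^2\Big)\le\frac{\iota\Lambda}n\le\tau^2.$$
As $6+\sqrt2<8$, the candidate $\Gamma^*$ passes.

For any passing $\Gamma$, apply (9) to $v=\Gamma^*-\Gamma$. This gives
$$\|v\|_\mu^2=\langle v,g\rangle_\mu-\langle v,G-\Gamma^*\rangle_\mu\le(14\sqrt2+1)\tau\|v\|_\mu .$$
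We conclude that
$$\lambda\ge\iota\Lambda\ \Longrightarrow\ \text{Fit returns a table with }\|g\|_\mu\le22\tau.\tag{10}$$

**Step 4: The audit.** Condition on $\Gamma$. Given the draw $(\pi,T,h)$ of a batch, let $T_h$ be the part of $T$ in layer $h$. The statistic $U$ has mean
$$X=\|\mathbb Ez\|^2=\sum_{i\in T_h}\frac{(\nu_i^\pi)^2g_i^2}{x_i^\pi}\le8.$$
Averaging over the draw and using (6),
$$\frac{\|g\|_{q^m}^2}{4H}\le\mathbb EX\le\frac{2\|g\|_\mu^2}H.\tag{11}$$

Given the draw, $\mathbb Ezz^\top$ is diagonal with at most $m$ nonzero entries, each at most $8$. So the covariance $\Sigma$ of $z$ has rank at most $m$ and norm at most $8$. Hence
$$\operatorname{Var}U=\frac{2(\mathbb Ez)^\top\Sigma\,\mathbb Ez}\ell+\frac{\operatorname{tr}\Sigma^2}{\ell^2}\le\frac{16X}\ell+\frac{64m}{\ell^2}.$$
By Chebyshev's inequality, $|U-X|\le X/2+48\sqrt m/\ell$ with probability at least $3/4$. It is therefore likely that every batch satisfies
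$$X>288\sqrt m/\ell\ \Longrightarrow\ \text{alarm}\ \Longrightarrow\ X>32\sqrt m/\ell.$$

*Large levels are not rejected.* Suppose that $\rho\ge2\iota C\Lambda$, so that $\lambda\ge\iota\Lambda$. By (10) and (11), $\mathbb EX\le968\lambda/(nH)$. By Markov's inequality, the number of $(m,\ell)$ batches with $X>32\sqrt m/\ell$ is binomial with mean at most $61\iota\lambda/\sqrt m$.

The rejection threshold is at least six times this mean and at least $400\iota$. By Chernoff's bound, it is reached with probability at most $2^{-400\iota}$. Acceptance is thus likely, and the level always satisfies
$$\rho\le2\min\{Hd,\;2\iota C\Lambda\}.\tag{12}$$

*Acceptance certifies small error at any level.* Suppose that for some $(m,\ell)$,
$$\Pr(X>288\sqrt m/\ell)>800(1+\lambda/\sqrt m)\,\frac{\ell}{nH}.$$
Then the expected number of such batches is at least twice the threshold, and Chernoff's bound makes rejection likely. So on acceptance, the reverse inequality holds for every $(m,\ell)$.

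Now split the range of $X$ dyadically. Since $X\le8$ and the largest $\ell$ exceeds $nH/2$,
$$\mathbb EX\le\frac{576\sqrt m}{nH}+\sum_\ell\frac{576\sqrt m}\ell\Pr\Big(X>\frac{288\sqrt m}\ell\Big).$$
Together with (11), this gives
$$\|g\|_{q^m}^2\le O(\iota)\,\frac{\lambda+\sqrt m}n\quad\text{for every }m\in\mathcal M.\tag{13}$$

**Step 5: An accepted table is accurate for every policy.** We claim that every accepted table satisfies
$$\sum_ix_i^\pi|g_i|\le\frac{u(\pi)}{200}+O(\iota^3)e_n\quad\text{for all }\pi.\tag{14}$$

First let $\rho<Hd$. Acceptance implies $\lambda\ge1$, and so $\hat C\le\rho$. Take an $m$-audit $(\pi,T)$ and a number $\beta\le\hat C$ such that $x_i^\pi\le\beta w_i$ on $T$. The choice $\beta=\hat C$ is always valid. By Cauchy–Schwarz, (8) and (13),
$$\Big(\sum_{i\in T}x_i^\pi|g_i|\Big)^2\le\frac{2\beta u(\pi)}W\cdot O(\iota)\frac{\lambda+\sqrt m}n\le O(\iota)\,u(\pi)\Big(W+\sqrt{\frac{\beta m}n}\Big).$$
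The last step uses $\beta\lambda\le\rho=nW^2$ and $\beta\le\rho$. Consequently, for an absolute constant $c_2$,
$$\beta m\le4\min\{d,C\Lambda\}\ \Longrightarrow\ \sum_{i\in T}x_i^\pi|g_i|\le t(\pi):=c_2\sqrt{\iota\,u(\pi)e_n}.\tag{15}$$

*Case 1: $\rho<Hd$ and $d\le C\Lambda$.* Partition the support of $x^\pi$ into the sets $\{i:1/m<x_i^\pi\le2/m\}$ for $m<\bar m$, and the set $\{i:0<x_i^\pi\le2/\bar m\}$ for $m=\bar m$. The entries of $x^\pi$ in one layer sum to at most $1$, and $\bar m\ge d$. So the set indexed by $m$ forms an $m$-audit with $\pi$.

Since $w_i\ge1/d$, we may take $\beta=\min\{\hat C,2d/m\}$, and (15) applies. Thus $\sum_ix_i^\pi|g_i|\le\iota\,t(\pi)$, and the AM–GM inequality gives (14).

*Case 2: $\rho<Hd$ and $C\Lambda<d$.* Let $m$ be the least element of $\mathcal M$ with $m\ge|B|$. Then $m\le2\Lambda$. With $\beta=\hat C$, (15) applies to every set of at most $m$ pairs. By (6), Cauchy–Schwarz and $H\le C$,
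$$\sum_{i\notin B}x_i^\pi b_i\le2\Big(H\sum_{i\notin B}\nu_i^\pi b_i^2\Big)^{1/2}\le2\sqrt{H\Lambda/n}\le2e_n .$$

Take $\gamma,\Psi,\pi^\sharp$ and $v$ from Section 4.4 for this $f$ and $m$. By (2), $|g_i-\gamma_i|\le b_i$. Split the pairs into $B$, the $m$ pairs removed from $\Psi(\pi)$, and the rest. This gives
$$\sum_ix_i^\pi|g_i|\le2t(\pi)+\Psi(\pi)+2e_n.\tag{16}$$

It remains to bound $\Psi$. Outside $B$, we use $\operatorname{sign}(\gamma_i)g_i\ge|\gamma_i|-b_i$. Since $|B|\le m$ and $\mu_i/q_i\in[1/2,2]$,
$$\langle v,g\rangle_\mu\ge\tfrac12\Psi(\pi^\sharp)-4e_n-2t(\pi^\sharp).$$
On the other hand, (8) at size $\bar m$ gives
$$\tau^2\|v\|_q^2\le\frac\lambda n\cdot\frac{2\hat Cu(\pi^\sharp)}W=2Wu(\pi^\sharp).$$
Combining these two bounds with (9) and AM–GM yields $\Psi(\pi^\sharp)-u(\pi^\sharp)/400\le O(\iota)e_n$. By the choice of $\pi^\sharp$, the same inequality holds for every $\pi$. Substituting it into (16) and applying AM–GM to $t(\pi)$ proves (14).

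*Case 3: $\rho\ge Hd$.* If $n\mu_i\ge8$, it is likely by Chernoff's bound that $i$ has at least $\iota n\mu_i/2$ records. Given which probes record $i$, the recorded values are independent with mean $G_i$. Hoeffding's inequality then makes $g_i^2\le4/(n\mu_i)$ likely. If $n\mu_i<8$, we use $g_i^2\le4$.

In both cases $q_ig_i^2\le64/n$. By (8) and $w_i\ge1/d$,
$$\Big(\sum_ix_i^\pi|g_i|\Big)^2\le\frac{64H}n\sum_i\frac{x_i^\pi}{q_i}\le\frac{128Hd\,u(\pi)}{nW}\le128Wu(\pi).$$
This again gives (14).

**Step 6: The estimated gaps stay accurate.** We show by induction that at the start of every round, for all $\pi$ and $h$,
$$|\hat\Delta(\pi)-\Delta(\pi)|\le\tfrac12\big(\Delta(\pi)+\epsilon_n\big),\qquad\hat\Delta(\pi[h])\le\hat\Delta(\pi).\tag{17}$$
In the first round of a level, $\hat\Delta\equiv0$ and $\epsilon_n\ge1$, so both statements hold.

After line 4 of the algorithm, $\hat\Delta(\pi)$ is the expected sum, under $\tilde P$, of nonnegative action gaps that vanish on the actions of $\hat\pi$. This proves the second statement in every round.

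For the first, assume (17) in the current round. It implies
$$\Delta\le2\hat\Delta+\epsilon_n,\qquad u\le\tfrac32(\Delta+\epsilon_n).\tag{18}$$
We have $|A^{\hat\pi}|\le(V^*-Q^{\hat\pi})+(V^*-V^{\hat\pi})$. Under $\pi$, the two terms at layer $h$ have expectations at most $\Delta(\pi[h])$ and $\Delta(\pi[h-1])$. Since $|A^{\hat\pi}|\le1$, (17) and (18) give
$$\sum_i\nu_i^\pi(A_i^{\hat\pi})^2\le4H\big(u(\pi)+\epsilon_n\big).\tag{19}$$
Together with the performance difference identity, this shows that for a constant $J_0$,
$$\langle\nu^\pi,G\rangle=J(\pi)-J_0,\qquad\sum_i\nu_i^\pi G_i^2\le16H\big(u(\pi)+\epsilon_n\big).\tag{20}$$

Suppose that $\Gamma$ is accepted. Put $\hat J(\pi)=J_0+\langle\tilde\nu^\pi,\Gamma\rangle$ and $\delta_i=|\sqrt{\tilde\nu_i^\pi}-\sqrt{\nu_i^\pi}|$. Then $|\tilde\nu_i^\pi-\nu_i^\pi|\le\delta_i^2+2\delta_i\sqrt{\nu_i^\pi}$, and (5) gives $\sum_i\delta_i^2\le H\zeta u(\pi)$. Also $0\le\tilde\nu_i^\pi-x_i^\pi\le16\zeta u(\pi)$. By Cauchy–Schwarz and (20),
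$$|\hat J(\pi)-J(\pi)|\le\sum_ix_i^\pi|g_i|+(32d+H)\zeta u(\pi)+8H\sqrt\zeta\,\big(u(\pi)+\epsilon_n\big).$$
The last two terms total at most $10^{-3}(u(\pi)+\epsilon_n)$. For large $c_1$, (14) and (18) give
$$|\hat J(\pi)-J(\pi)|\le\frac{u(\pi)+2\epsilon_n}{100}\le\frac{\Delta(\pi)+\epsilon_n}{20}.$$

It follows that $|\max_\pi\hat J(\pi)-J^*|\le\epsilon_n/20$. The new estimated gap therefore differs from $\Delta(\pi)$ by at most $\Delta(\pi)/20+\epsilon_n/10$. Since $\epsilon_{2n}=\epsilon_n/\sqrt2$, this proves (17) for the next round.

**Step 7: Sum over rounds.** Every probe plays $\pi[h]$ or $\pi[h-1]$, where $\pi$ is drawn from one of the designs $p_m$. Within each step, the schedule of probes is fixed in advance. By (8), (17) and (18), the expected regret of a probe is at most $2W+\epsilon_n\le3\epsilon_n$.

Fit runs only when $1\le\lambda\le n$, so a round has $O(\iota n)$ sweeps. Audit uses $O(\iota^2nH)$ probes for each of $O(\iota^2)$ pairs $(m,\ell)$. The number of probes in a round is therefore at most
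$$\min\{K,\;O(\iota^4)nH\}\le O(\iota^2)\sqrt{KnH}.$$
By (12), their expected regret is at most
$$\tilde O\Big(\sqrt{HK(\rho+\min\{d,C\Lambda\})}\Big)=\tilde O\Big(\sqrt{HK\min\{C\Lambda,Hd\}}\Big).$$

By (18), an episode of Map has regret at most $(2+\epsilon_n/W)u(\pi)\le\tilde O(\sqrt d)\,u(\pi)$. By (7), Map costs $\tilde O(H^2d^{7/2})$ per round, and it is not run when $P$ is known. Summing over the $O(\iota^2)$ rounds proves the theorem. □

### B.3 Proof of Theorem 2

Trajectories now include $s_{H+1}=Y$, and Map also estimates the last layer of $P$. After Map, let $\tilde V$ be the value function of $\hat\pi$ under $\tilde P$, with $\tilde V(y)=y$ at the final states.

A probe of $(\pi,h)$ plays $\pi[h]$. It returns $I=(s_h,a_h)$ and $\xi=\tilde V(s_{h+1})-\tilde V(s_h)$. For $i=(s,a)$, put
$$G_i=P_i\tilde V-\tilde V(s),\qquad G_i^f=P_i^f\tilde V-\tilde V(s).$$
Appendix B.2 uses the tables $G,G^f\in[-1,1]^d$ only through (2) and (20), so it suffices to check these. Property (2) holds because $0\le\tilde V\le1$. The identity in (20) holds by telescoping, with $J_0=\tilde V(s_1)$.

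For the inequality in (20), put $\phi=\tilde V-V^{\hat\pi}$, which vanishes at the final states. Then
$$G_i=A_i^{\hat\pi}+P_i\phi-\phi(s).$$
The quantity $|\phi(s)|$ is at most the Hellinger distance between the continuations of $\hat\pi$ from $s$ under $P$ and $\tilde P$.

For two joint laws $p$ and $p'$, the triangle inequality through $p(s)p'(\cdot\mid s)$ and data processing give
$$\mathbb E_{s\sim p}D_H^2\big(p(\cdot\mid s),p'(\cdot\mid s)\big)\le4D_H^2(p,p').$$
Apply this to the policy $\pi[h-1]$. By (5) and (17), $\mathbb E^\pi\phi(s_h)^2\le4\zeta u(\pi)$. Jensen's inequality and (19) now give
$$\sum_i\nu_i^\pi G_i^2\le12H\big(u(\pi)+\epsilon_n\big)+24H\zeta u(\pi)\le16H\big(u(\pi)+\epsilon_n\big).\qquad\square$$

### B.4 Proof of Theorem 3

**Part (a).** The initial state has one action, which leads uniformly to one of $k$ states. Each of these states has $m$ actions. Unreachable states bring the number of pairs up to $d$.

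The simulator gives every action success probability $1/2$. In the true MDP, each of the $k$ states has one good action, chosen uniformly and independently. Its success probability is $1/2+\delta$, where $\delta=\sqrt{mk/K}/16$.

Fix one of these states. Condition on the good actions elsewhere and on the whole sequence of states, which the learner cannot influence. Let $N$ be the number of visits to the fixed state, and let $N_a$ be the number of plays of $a$ there. Write $\mathbb E_a$ for the case where $a$ is its good action, and $\mathbb E_0$ for the case where it has none.

The divergence from the second law to the first is at most $4\delta^2\mathbb E_0N_a$. The inequalities of Pinsker and Jensen give
$$\frac1m\sum_a\mathbb E_aN_a\le N\Big(\frac12+\delta\sqrt{2N/m}\Big).$$
The count $N$ is binomial with mean $K/k\ge1$, so $\mathbb EN^{3/2}\le2(K/k)^{3/2}$. The expected regret at this state is therefore at least
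$$\delta\,\frac Kk\Big(\frac12-\frac{2\sqrt2}{16}\Big)\ge\frac{\delta K}{4k}.$$
Summing over the $k$ states gives $\delta K/4=\sqrt{mkK}/64$.

**Part (b).** Put $\delta=8R/K\le1/4$. The initial state has a safe action and $m$ branch actions. The safe action leads to a state with a single action, whose success probability is $1/2+\delta$. Each branch leads uniformly to one of its own $k$ states. These have actions $a=\pm1$, both with success probability $1/2$. This is the MDP of the statement.

For a branch $j$ and signs $\sigma\in\{\pm1\}^k$, define an alternative in which action $a$ at state $s$ of branch $j$ succeeds with probability $1/2+2\delta\sigma_sa$. In this alternative, every episode outside branch $j$ has regret at least $\delta$.

A visit to branch $j$ reveals the pair $(s,\,a(2Y-1))$, whose law does not depend on how $a$ is chosen. These pairs can therefore be generated in advance as an i.i.d. sequence. Let $N=\lfloor\sqrt k/(32\delta^2)\rfloor$, and note that $N\le K/2$ because $R^2\ge dK$.

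Compare the first $N$ pairs under the original MDP and under uniformly random $\sigma$. With $\sigma'$ an independent copy of $\sigma$,
$$1+\chi^2=\mathbb E\Big(1+\frac{16\delta^2\langle\sigma,\sigma'\rangle}k\Big)^N\le\exp\Big(\frac{128N^2\delta^4}k\Big)\le e^{1/8}.$$
Their total variation distance is thus less than $1/4$.

Suppose that the regret on the original MDP is less than $m\sqrt k/(128\delta)$. Then some branch $j$ is entered fewer than $\sqrt k/(128\delta^2)$ times in expectation. By Markov's inequality, it is entered at most $N$ times with probability greater than $3/4$.

This event depends on branch $j$ only through the first $N$ pairs. So for some $\sigma$, it has probability greater than $1/2$ in the alternative. The regret there is at least $\delta K/4=2R$, a contradiction.

Hence the regret on the original MDP is at least $Km\sqrt k/(1024R)$. The claim follows from $Cd\le25m^2k$. □
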